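# The worst-case cost of variable inner solves in constraint preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Krylov-type methods for linear-quadratic optimal control with Tychonov parameter $\nu$. The methods store at most $s$ vectors and reach the PDE only through an inner solver whose errors may change from call to call. They may choose each tolerance freely and use the exact inner residuals, and they pay for each digit they request. For control-to-state maps with singular values $\sigma_i\le i^{-\alpha}$ we determine the cost of halving the error, in the worst case over operators, right hand sides and inner errors. Up to powers of $\log(1/\nu)$ it is $\min\{\varkappa,\varkappa^{2/(1+\alpha)}\}$, where $s\ge12$ and $\varkappa=s^{-\alpha}\nu^{-1/2}\ge1$. For bounded $s$, the fixed surrogate of the primal-dual projection method is therefore cheaper by a power of $1/\nu$ than every strategy for the inner tolerances. Outer arithmetic is exact, the upper bounds use precomputed spectral data, and the hard operators have multiple singular values. Poisson control on a cube is one of them.

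## 1 Introduction

In optimization with PDEs, a constraint preconditioner turns the optimality system into a minimization problem on the feasible subspace. The projected conjugate gradient method (ppcg) [6] can then be applied, at the price of one state solve and one adjoint solve per step. On fine grids these solves are iterative, and the cost that matters is the total number of inner iterations.

There are two ways to organize the inner iterations. The first is to stop each solve at some tolerance and to let the outer method cope with errors that vary from step to step. This leads to flexible methods [5, 14, 15], to rules for varying the tolerance [4, 19], and to long orthogonalizations [9].

The second way is the primal-dual projection (PDP) method of Schiela, Stöcklein and Weiser [16]. It replaces the differential operator by one fixed linear surrogate, runs ppcg on the surrogate problem, and corrects the result by projections. Its motivation is that ppcg tolerates variable inner solves only at very tight tolerances. This leaves open whether a better outer method, or a better choice of tolerances, could make the surrogate unnecessary.

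The lower bounds known to us do not decide this.

- Knyazev and Lashuk [10] show that variable preconditioning of fixed quality can slow flexible cg down to steepest descent. This concerns a particular family of methods.
- Greenbaum [7] describes perturbed cg by polynomials that are small near the eigenvalues. Musco, Musco and Sidford [12] bound the degree of such polynomials from below, and point out that this is not a lower bound for algorithms.
- The bounds in [3, 13] count exact products, so they apply to a fixed surrogate as well.

Related questions on the bit complexity of systems with large outliers are raised in [1, Section 2.4].

In this work we answer the question in the worst case, for all methods that form linear combinations of a limited number of stored vectors. A solve with tolerance $\delta$ is charged $1+\log(1/\delta)$. For singular values $\sigma_i\le i^{-\alpha}$, bounded storage and exact outer arithmetic, we obtain the following costs up to logarithmic factors.

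| | fixed surrogate (upper bound) | variable solves (upper and lower bound) |
|---|---|---|
| $\alpha\le1$ | $\nu^{-1/(2+2\alpha)}$ | $\nu^{-1/2}$ |
| $\alpha>1$ | $\nu^{-1/(2+2\alpha)}$ | $\nu^{-1/(1+\alpha)}$ |

Variable solves thus square the bound for cg, until the cost of the Chebyshev iteration is reached (Theorem 5.3). Finite termination obeys the same law. With $K$ distinct singular values, the worst-case cost is $\min\{K^2,\nu^{-1/2}\}$ up to logarithmic factors, however large the storage (Theorem 5.4).

The difficulty is that a method may buy arbitrarily accurate solves, directly or by iterative refinement. Its polynomial therefore need not be small on any prescribed neighbourhood of the spectrum. Our main tool, Lemma 4.2, is a determinant inequality. It shows that the logarithmic growth of this polynomial near the singular values, *summed over all of them*, is at most twice the total cost.

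## 2 Fixed surrogates for optimal control of linear PDEs

Let $U$ and $G$ be real Hilbert spaces, and let the state space $Y$ be continuously embedded in $G$. Let $A:Y\to P^*$ be an isomorphism and $B:U\to P^*$ be bounded. For $b\in U$ we consider

$$\min\ \tfrac12\|y\|_G^2+\tfrac\nu2\|u\|_U^2-\langle b,u\rangle\quad\text{s.t.}\quad Ay=Bu .$$

We scale $S=A^{-1}B:U\to G$ so that $\|S\|\le1$, and assume $0<\nu\le1/e$. We write

$$H=\nu I+S^*S,\qquad u_*=H^{-1}b,\qquad \ell=\log(1/\nu).$$

The task is to find $u$ with

$$\|u-u_*\|_H\le\tfrac12\|u_*\|_H.\tag{1}$$

For $\alpha>0$, let $\mathcal S_\alpha$ be the class of compact $S$ whose singular values, repeated according to multiplicity, satisfy $\sigma_i\le i^{-\alpha}$. Constants $c,C>0$ depend at most on $\alpha$ and on the exponent $a$ in Theorem 4.5.

We will use the following standard fact. For $\beta\ge\sqrt\nu$, the scaled Chebyshev polynomial $\chi_\beta$ of degree $\lceil2\beta/\sqrt\nu\rceil$ has its zeros in $[\nu,\nu+\beta^2]$ and satisfies

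$$\chi_\beta(0)=1,\qquad|\chi_\beta|\le\tfrac14\ \text{ on }[\nu,\nu+\beta^2].\tag{2}$$

With the exact control mass operator, the surrogate step of PDP is cg applied to $\tilde H=\nu I+\tilde S^*\tilde S$, for a fixed linear operator $\tilde S$. The classical outlier argument [2] bounds its length.

**Proposition 2.1.** *Let $S\in\mathcal S_\alpha$ and $\|\tilde S-S\|\le\nu/32$. Then cg for $\tilde Hu=b$, started at zero, achieves (1) after $C\nu^{-1/(2+2\alpha)}$ steps.*

*Proof.* Let $k=\lceil\nu^{-1/(2+2\alpha)}\rceil$ and $\beta=k^{-\alpha}+\sqrt\nu$. The spectrum of $\tilde H$ above $\nu+\beta^2$ consists of at most $k$ eigenvalues $\tilde\mu_i$. The polynomial $\chi_\beta(\mu)\prod_i(1-\mu/\tilde\mu_i)$ has degree at most $Ck$ and is bounded by $1/4$ on the spectrum. So $Ck$ steps reduce the $\tilde H$-norm of the cg error by a factor of four.

Moreover, $0.9H\le\tilde H\le1.1H$. Hence $\|\tilde H^{-1}b-u_*\|_H\le\frac19\|u_*\|_H$, and the $H$-norm of the cg error is at most $\frac5{18}\|u_*\|_H$. ∎

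For elliptic $A$, the Chebyshev surrogate of [16] reaches this accuracy with $O(\ell)$ applications of a uniform preconditioner. The total cost is then $O(\nu^{-1/(2+2\alpha)}\ell)$. The storage is bounded, and no singular values or vectors are needed.

## 3 A general class of methods with variable inner solves

#### Inexact projections

A *state call* with input $v\in U$ and tolerance $\delta\in(0,1]$ returns a pair $(\tilde v,w)$ with

$$w=S\tilde v,\qquad\|\tilde v-v\|\le\delta\|v\|.\tag{3}$$

Thus $w$ approximates the state, and its exact residual $Aw-Bv=B(\tilde v-v)$ is known. An *adjoint call* is defined in the same way, with $v\in G$ and $S^*$ in place of $S$. Every answer satisfying (3) is admissible.

#### Storage and work

We regard $U$ and $G$ as subspaces of $U\times G$. A *storage space* is a product of finite dimensional subspaces of $U$ and of $G$.

> **Algorithm 1. General method with $s$ vectors.**
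>
> **Setup:** choose a storage space $\mathcal A$ with $\dim\mathcal A<s$, independently of $b$.
>
> **Initialize:** $X_0=\mathcal A+\operatorname{span}\{b\}$.
>
> **For** $t=1,2,\dots$, until the method stops:
> 1. Choose $\delta_t\in(0,1]$, and $v_t$ in $X_{t-1}\cap U$ or $X_{t-1}\cap G$.
> 2. Obtain $(\tilde v_t,w_t)$ from the corresponding call.
> 3. Choose a storage space $X_t\subset X_{t-1}+\operatorname{span}\{\tilde v_t,w_t\}$ with $\dim X_t\le s$.
>
> **Return** a vector $u\in U$ from the last storage space.

The setup may depend on $S$ and $\nu$ in any way. All later choices may depend in addition on $b$ and on the previous answers. The *work* of a run is

$$\sum_t\bigl(1+\log(1/\delta_t)\bigr),$$

which models a linearly convergent inner solver. By convention there is at least one call. Let $W(S,\nu,s)\ge1$ be the infimum of all $W$ such that some method achieves (1), with work at most $W$, for every $b$ and all admissible answers.

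**Remark 3.1.** With inner errors of the form (3), the class contains cg and LSQR for the reduced problem. It also contains ppcg with the block triangular constraint preconditioner and exact control mass operator, and truncated or restarted flexible variants of these. Deflation, iterative refinement and arbitrary rules for the tolerances may be added.

The class does not contain methods that open up the inner solver, as PDP does to build its surrogate. It also excludes shifted PDE solves as in [17], identifications of $U$ with $G$, and coarse spaces that are not counted in $s$.

## 4 Complexity analysis

We fix distinct positive singular values $\tau_1,\dots,\tau_K$ of $S$, with $K\ge2$, and call them *nodes*. We first attach a polynomial matrix to a run of Algorithm 1. Then we bound its growth near the nodes, and finally its growth at $i\sqrt\nu$.

#### Choice of the inner errors

Let $U_j=\ker(S^*S-\tau_j^2I)$, with orthogonal projection $\Pi_j$. Let $\Pi$ be the orthogonal projection of $U\times G$ onto $\bigoplus_j(U_j\times SU_j)$. For $x=(u,y)$ put

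$$x^{(j)}=\Pi_j(u+\tau_j^{-1}S^*y)\in U_j .$$

These components depend only on $\Pi x$. Applying $S$ or $S^*$ multiplies the $j$-th component by $\tau_j$. If $x\in U$ or $x\in G$, then $\sum_j\|x^{(j)}\|^2=\|\Pi x\|^2$.

Suppose that each $\dim U_j$ exceeds the number of stored vectors. As in resisting oracle arguments [13], we put each new error into a direction that is not currently stored.

For the right hand side, choose unit vectors $f_j\in U_j$ orthogonal to $\{x^{(j)}:x\in\mathcal A\}$, and set $b=K^{-1/2}\sum_jf_j$.

Calls with $\Pi v=0$ are answered exactly. They add nothing to the projected storage space. We number only the other calls, $t=1,\dots,T$, and rescale them so that $\|\Pi v_t\|=1$. At call $t$, choose new unit vectors $f_j\in U_j$ orthogonal to $x^{(j)}$ for all stored $x$. Let $\xi_t$ be the unit vector in $\Pi U$ or $\Pi G$, according to the type of call, with $\xi_t^{(j)}=K^{-1/2}f_j$. We give the admissible answer

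$$\tilde v_t=v_t+\delta_t\xi_t.\tag{4}$$

Let $e_0,\dots,e_T$ be the unit row vectors of $\mathbb R^{T+1}$.

**Lemma 4.1.** *The rules*

$$\pi\mathcal A=\{0\},\qquad\pi b=e_0,\qquad\pi\tilde v_t=\pi v_t+\delta_te_t,\qquad\pi w_t=z\,\pi\tilde v_t$$

*define, step by step, a row $\pi x\in\mathbb R[z]^{T+1}$ for each available vector $x$. This row depends linearly on $\Pi x$, and*

$$|(\pi x)(\tau_j)|^2\le K\|x^{(j)}\|^2,\qquad j=1,\dots,K.\tag{5}$$

*Its entry $\pi_0x$ with index $0$ is even for $x\in U$ and odd for $x\in G$.*

*Proof.* On $X_0$ this follows from the choice of $b$. Let $x$ be stored before call $t$, and let $x'=x+c_1\tilde v_t+c_2w_t$. With $d_j=c_1+c_2\tau_j$ we have

$$x'^{(j)}=(x+d_jv_t)^{(j)}+d_j\delta_tK^{-1/2}f_j,$$

and the two terms are orthogonal. If $\Pi x'=0$, all $d_j$ vanish, so $c_1=c_2=0$. The extension of $\pi$ is therefore well defined. Likewise,

$$(\pi x')(\tau_j)=\bigl(\pi(x+d_jv_t)\bigr)(\tau_j)+d_j\delta_te_t$$

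is an orthogonal sum, so (5) carries over to $x'$. Parity is preserved because storage spaces are products and $\pi_0\tilde v_t=\pi_0v_t$, $\pi_0w_t=z\pi_0v_t$. ∎

Put $\tilde v_0=b$ and $\delta_0=1$, and let $\Phi(z)$ be the matrix with rows $\pi\tilde v_0,\dots,\pi\tilde v_T$. Each $\pi v_t$ is a linear combination of earlier rows and their products with $z$. Hence there are strictly lower triangular real matrices $L_0,L_1$ with

$$\Phi(z)=(I-L_0-zL_1)^{-1}\operatorname{diag}(\delta_0,\dots,\delta_T).\tag{6}$$

From (5) and $\|\Pi\tilde v_t\|^2\le2$ we obtain

$$E_{tt}\le2K\quad\text{for all }t,\qquad\text{where }E=\sum_{j=1}^K\Phi(\tau_j)\Phi(\tau_j)^\top.\tag{7}$$

#### A determinant inequality

The entries of $L_1$ can be very large. The next lemma needs no bound on them.

**Lemma 4.2.** *Assume (6) and (7). Let the nodes have mutual distances at least $\gamma$, and put $n=T+1$ and $\eta=\gamma/(n\sqrt{2K})$. Then there are $\lambda_1,\dots,\lambda_K\ge0$ with*

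$$\sum_{j=1}^K\lambda_j\le2\sum_{t=0}^T\bigl(1+\log(1/\delta_t)\bigr),\tag{8}$$

*such that every entry of $\Phi(z)$ has modulus at most $\sqrt{2K}\,e^{1+\lambda_j}$ for complex $z$ with $|z-\tau_j|\le\eta$.*

*Proof.* Write $\Phi_j=\Phi(\tau_j)$. Each $\Phi_j$ has determinant $\prod_t\delta_t$, so $E_j=E-\Phi_j\Phi_j^\top$ is positive definite. Define

$$\lambda_j=\tfrac12\log\frac{\det E}{\det E_j}.$$

For (8) we use the classical submodularity of $\log\det$. The quotient

$$\frac{\det(M+\Phi_j\Phi_j^\top)}{\det M}=\det(I+\Phi_j^\top M^{-1}\Phi_j)$$

is a decreasing function of the positive definite matrix $M$. Split the indices into two sets $\mathcal I,\mathcal I'$ of size at least $K/3$. Removing the terms with $j\in\mathcal I$ from $E$ one at a time gives

$$2\sum_{j\in\mathcal I}\lambda_j\le\log\det E-\log\det\sum_{j\in\mathcal I'}\Phi_j\Phi_j^\top .$$

Hadamard's inequality gives $\det E\le(2K)^n$. By Minkowski's determinant inequality, the last determinant is at least $(K/3)^n\prod_t\delta_t^2$. Adding the same estimate with the two sets exchanged yields $\sum_j\lambda_j\le\sum_t\log(6/\delta_t^2)$, which implies (8).

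Now fix $j$. The matrix $F=(I-L_0-\tau_jL_1)^{-1}L_1$ is strictly lower triangular, and

$$\Phi(z)=\bigl(I-(z-\tau_j)F\bigr)^{-1}\Phi_j.$$

Setting $z=\tau_i$ gives $F\Phi_i=(\Phi_i-\Phi_j)/(\tau_i-\tau_j)$ for $i\ne j$. Consequently,

$$FE_jF^\top\le\frac2{\gamma^2}\sum_{i\ne j}\bigl(\Phi_i\Phi_i^\top+\Phi_j\Phi_j^\top\bigr)\le\frac{2K}{\gamma^2}E .$$

Consider the factorization

$$\hat F=E^{-1/2}FE^{1/2}=\bigl(E^{-1/2}FE_j^{1/2}\bigr)\bigl(E_j^{-1/2}E^{1/2}\bigr).$$

The first factor has norm at most $\sqrt{2K}/\gamma$. The second has singular values $d_1\ge\dots\ge d_n\ge1$, with product $e^{\lambda_j}$. For $|\zeta|\le\eta$, the $k$-th singular value of $I-\zeta\hat F$ is therefore at most $1+d_k/n\le(1+1/n)d_k$.

Since $\hat F$ is nilpotent, $\det(I-\zeta\hat F)=1$. The norm of $(I-\zeta\hat F)^{-1}$ thus equals the product of the $n-1$ largest singular values of $I-\zeta\hat F$, which is at most $e^{1+\lambda_j}$. Finally,

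$$\Phi(\tau_j+\zeta)=E^{1/2}(I-\zeta\hat F)^{-1}E^{-1/2}\Phi_j .$$

Here $\|E^{-1/2}\Phi_j\|\le1$, and each row of $E^{1/2}$ has norm at most $\sqrt{2K}$. ∎

#### Polynomials with limited growth near the nodes

Let $\rho_k=2^k\sqrt\nu$. Put $I_0=(0,\rho_0]$ and $I_k=(\rho_{k-1},\rho_k]$ for $k\ge1$. We divide each $I_k$ into $N$ equal half-open *cells*.

**Assumption 4.3.** For some $J\ge0$ with $\rho_J\le1$ and for $k=0,\dots,J$, every cell of $I_k$ contains at least $m_k\ge1$ nodes.

**Lemma 4.4.** *Let Assumption 4.3 hold. Let $0<\eta\le\sqrt\nu$, let the discs $D_j=\{|z-\tau_j|\le\eta\}$ be disjoint, and let*

$$N\ge720(J+1)\ell_\eta,\qquad\ell_\eta=\log(1+1/\eta).$$

*Let $p$ be an even polynomial of degree at most $T$ with*

$$p(i\sqrt\nu)=1,\qquad|p(\tau_j)|\le\varepsilon,\qquad\max_{D_j}|p|\le\varepsilon e^{\lambda_j},$$

*where $\lambda_j\ge0$ and $\sum_j\lambda_j\le\Lambda$. Then, with $\max\emptyset=0$,*

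$$\log\frac1\varepsilon\le6T2^{-J}+\frac{10\Lambda}N\max\Bigl\{\frac{2^{-k}}{m_k}:k\le J,\ m_k^2\le\Lambda\Bigr\}.\tag{9}$$

*Proof.* Write $p(z)=c_p\prod_q(z^2+q^2)$, with at most $T/2$ factors and $\operatorname{Re}q\ge0$. By Jensen's formula, the mean of $\log|p|$ on the circle of radius $\eta$ about $\sigma$ is

$$M(\sigma)=\log|c_p|+\sum_qg_q(\sigma),\qquad g_q(\sigma)=\sum_\pm\log\max\{|\sigma\pm iq|,\eta\}.$$

Put

$$h_k(q)=\frac{\rho_k^2}{|\rho_k+q|^2}\le1,\qquad Z_k=\sum_qh_k(q),\qquad a_k=\frac{2^{-k}}{J+1}.$$

We construct a probability measure $\omega$ on the nodes and estimate $\int M\,d\omega$ from both sides.

*Step 1: a measure on the half-line.* Let $P_\rho$ be the probability measure on $(0,\infty)$ with density $\frac2\pi\rho/(\sigma^2+\rho^2)$. The Poisson formula for the upper half-plane gives

$$\int\log|\sigma^2+q^2|\,dP_\rho(\sigma)=2\log|\rho+q|.$$

Define $\omega_0=P_{\rho_0}+\sum_{k=0}^Ja_k(P_{2\rho_k}-P_{\rho_k})$. For $\rho\ge\rho_0$ we have $P_\rho\le(\rho/\rho_0)P_{\rho_0}$. Hence $\omega_0$ is a probability measure, and $\omega_0\le3P_{\rho_0}$. Furthermore, $|q^2-\nu|\le|\rho_0+q|^2$ and

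$$2\log\left|\frac{2\rho_k+q}{\rho_k+q}\right|\ge\log\bigl(1+3h_k(q)\bigr)\ge h_k(q).$$

It follows that

$$\int\log|\sigma^2+q^2|\,d\omega_0\ge\log|q^2-\nu|+\sum_ka_kh_k(q).\tag{10}$$

*Step 2: truncation.* The density of $\omega_0$ is at most $2\sqrt\nu/(\sigma^2+\nu)$, so its mass beyond $\rho_J$ is at most $2\cdot2^{-J}$. Spread this mass uniformly over $(0,\rho_J]$, and call the resulting measure $\omega_1$. Each cell of $I_k$ then has mass at most $10\cdot2^{-k}/N$.

For $\sigma\ge\rho_J$ we have

$$\log|\sigma^2+q^2|\le\log(\rho_J^2+|q|^2)+2\log(\sigma/\rho_J),$$

and the $\omega_0$-integral of the last term over this range is at most $4\cdot2^{-J}$.

The mean of $\log|\sigma^2+q^2|$ over $(0,\rho_J]$ is twice the mean of $\log|\sigma+iq|$ over $[-\rho_J,\rho_J]$. The latter is always at least $\log\rho_J-1$, and at least $\log(|q|/2)$ if $|q|\ge2\rho_J$. So the former is at least $\log(\rho_J^2+|q|^2)-4$.

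Replacing $\omega_0$ by $\omega_1$ therefore lowers the left side of (10) by at most $12\cdot2^{-J}$. Replacing the integrand by $g_q$ can only increase it.

*Step 3: discretization.* We claim that the total variation of $g_q$ on $[0,\rho_k]$ is at most $36\ell_\eta h_k(q)$. Each of the two terms of $g_q$ has at most two monotone pieces there, each with oscillation at most $\ell_\eta$. This proves the claim for $|q|\le2\rho_k$, where $h_k(q)\ge1/9$. For $|q|>2\rho_k$ we have $g_q=\log|\sigma^2+q^2|$ on $[0,\rho_k]$, and the variation is at most $\rho_k^2/(|q|^2-\rho_k^2)\le3h_k(q)$.

Obtain $\omega$ by moving the mass of each cell to a node of that cell at which $M$ is smallest. This changes the integral of $g_q$ by at most

$$\sum_k\frac{360\,\ell_\eta2^{-k}}Nh_k(q)\le\frac12\sum_ka_kh_k(q).$$

Summing over $q$ and using $p(i\sqrt\nu)=1$, we arrive at

$$\int M\,d\omega\ge-6T2^{-J}+\frac12\sum_ka_kZ_k.\tag{11}$$

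*Step 4: the upper estimate.* Let $\Lambda_k$ be the sum of the $\lambda_j$ with $\tau_j\in I_k$. We have $M(\tau_j)\le\log\varepsilon+\lambda_j$, and the minimum over the nodes of a cell is at most their average. Hence

$$\int_{I_k}(M-\log\varepsilon)\,d\omega\le\frac{10\cdot2^{-k}\Lambda_k}{Nm_k}.\tag{12}$$

If $m_k^2>\Lambda$, the left side of (12) is at most $\frac12a_kZ_k$. To see this we distinguish two cases.

- Every cell of $I_k$ has a node whose disc contains no zero of $p$. At such a node $M(\tau_j)=\log|p(\tau_j)|\le\log\varepsilon$, so the left side is not positive.
- In some cell every disc contains a zero. Then $p$ has at least $m_k$ zeros of modulus at most $2\rho_k$, so $Z_k\ge m_k/18$. The right side of (12) is at most $10\cdot2^{-k}m_k/N\le180\cdot2^{-k}Z_k/N\le\frac12a_kZ_k$.

We use (12) for the remaining $k$, sum over all $k$, and compare with (11). This gives (9). ∎

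#### The lower bound

**Theorem 4.5.** *For each $a\ge1$ there are constants $c,C_0>0$ with the following property. Let $N=\lceil C_0\ell^2\rceil$. Suppose that the nodes lie in $[\nu^a,1]$, have mutual distances at least $\nu^a$, have multiplicity at least $4s$, and satisfy Assumption 4.3. Then*

$$W(S,\nu,s)\ge\frac c{\ell^2}\min\Bigl\{2^J,\ \min_{0\le k\le J}\max\{m_k^2,\,2^kNm_k\}\Bigr\}.\tag{13}$$

*Proof.* Suppose that a method achieves (1) with work $W$. Since $2^J\le\nu^{-1/2}$, we may assume $W\le\nu^{-1/2}$.

We run the method repeatedly. Given $b_r$, it returns $u$. A state call on $u$ and an adjoint call on the result, both with tolerance $\nu/18$, give $w$ with $\|w-S^*Su\|\le\frac\nu6\|u\|$. Set $b_{r+1}=b_r-\nu u-w$. By (1) we have $\|u\|\le\frac32\nu^{-1/2}\|b_r\|_{H^{-1}}$, and so

$$\|b_{r+1}\|_{H^{-1}}\le\bigl(\tfrac12+\tfrac14\bigr)\|b_r\|_{H^{-1}}.$$

We keep $\mathcal A$ and the current $b_r$ in storage throughout. The whole process is then a run of Algorithm 1 with at most $2s+1<4s$ vectors. We may therefore choose $b_0$ and all answers as in Lemma 4.1. Since

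$$\pi_0b_{r+1}=\pi_0b_r-(\nu+z^2)\pi_0u,$$

the even polynomial $p=\pi_0b_R$ satisfies $p(i\sqrt\nu)=1$ for every $R$. In particular, $\Pi b_R\ne0$. As $K\le\nu^{-a}$, some $R\le C\ell$ gives

$$\varepsilon:=e\sqrt{2K}\,\|\Pi b_R\|\le1/e.$$

We end the run with a call on $b_R$ of tolerance one. Then $p/\|\Pi b_R\|$ is the entry $(T,0)$ of $\Phi$.

Let $\Lambda$ be the right side of (8). It satisfies $T<\Lambda\le C\ell^2W$. By (7) and Lemma 4.2 with $\gamma=\nu^a$, the polynomial $p$ obeys the bounds required in Lemma 4.4. The radius satisfies $\eta\le\nu^a/4$ and $\ell_\eta\le C\ell$, and $J+1\le C\ell$. So Lemma 4.4 applies if $C_0$ is large enough.

The left side of (9) is at least one. Hence either $\Lambda\ge2^J/12$, or there is a $k$ with both $\Lambda\ge m_k^2$ and $\Lambda\ge2^kNm_k/20$. ∎

**Remark 4.6.** Inner solvers are often stopped by a relative error in the norm of $Y$. The errors (4) are proportional to $\|\Pi v\|$, and $\|A^{-1}Bv\|_Y$ is bounded below by a multiple of $\|Sv\|\ge\nu^a\|\Pi v\|$. The same reasoning applies to the adjoint state. After multiplication by a small multiple of $\nu^a$, the errors therefore satisfy such a criterion as well. The proof then goes through with one more factor $\ell$ in the denominator of (13), and with constants that also depend on the norms of the operators involved.

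## 5 Nearly optimal methods for PDE constrained optimization

The following methods ignore $\tilde v$ and use only the estimate $\|w-Sv\|\le\delta\|v\|$ and its adjoint version. Two calls give $Hv$ with error at most $3\delta\|v\|$. Apart from calls, the methods need only inner products, linear combinations, and spectral data that do not depend on $b$.

Each method evaluates a formula with relative energy error at most $1/4$. Since $\|H\|\le2$, an evaluation error of norm at most $\|b\|/8$ then suffices for (1).

Throughout, $\sqrt\nu\le\beta\le1$. We assume that the spectrum of $H$ above $\nu+\beta^2$ consists of finitely many eigenvalues $\mu_1\ge\mu_2\ge\dots$, repeated according to multiplicity. We call them *outliers* and denote orthonormal eigenvectors by $\psi_i$.

### 5.1 Many solves of moderate accuracy

The first method is the deflated Chebyshev iteration.

**Proposition 5.1.** *If there are at most $r$ outliers, then $W(S,\nu,r+6)\le C\ell\beta/\sqrt\nu$.*

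*Proof.* Store the $\psi_i$ and solve exactly on their span. Let $b'$ be the remaining part of $b$. The operator $H'=H-\sum_i(\mu_i-\nu)\langle\cdot,\psi_i\rangle\psi_i$ has its spectrum in $[\nu,\nu+\beta^2]$. By (2) it suffices to evaluate $f(H')b'$, where $f(\mu)=(1-\chi_\beta(\mu))/\mu$.

Expand $f$ in Chebyshev polynomials on this interval. There are $n=\lceil2\beta/\sqrt\nu\rceil$ coefficients, each of modulus at most $4/\nu$. A step of the three-term recurrence commits an error of at most $12\delta/\nu$ times the norm of its input. This error is propagated by Chebyshev polynomials of the second kind, which are bounded by $n$. For $\delta\le\nu/(24n^2)$, all computed recurrence vectors thus have norm at most $2\|b\|$, and the final error is at most $Cn^3\nu^{-2}\delta\|b\|$. So $2n$ calls with $\delta=\nu^C$ suffice. ∎

### 5.2 Few solves of high accuracy

With enough digits, one stored vector can stand for $m$ eigenvectors. We recover them by interpolation polynomials, a device familiar from the analysis of single vector Krylov methods [11]. An interlacing factor removes any need for gaps between the eigenvalues.

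**Proposition 5.2.** *Let $r,m\ge1$. If there are at most $rm$ outliers, then*

$$W(S,\nu,r+6)\le C\bigl(m+\beta/\sqrt\nu\bigr)^2\log(r/\nu).$$

*Proof.* Indices run over the outliers, and congruences are taken modulo $r$. Store the $r$ vectors $x_l=\sum_{i\equiv l}\psi_i$, and define

$$Q(\mu)=\prod_{i\equiv1}(\mu-\mu_i),\qquad Q_i(\mu)=\prod_{i'\equiv i,\ i'\ne i}(\mu-\mu_{i'}).$$

Then $Q_i(H)x_l=Q_i(\mu_i)\psi_i$ for $i\equiv l$. We claim that

$$|Q(\mu_i)|\le|Q_i(\mu_i)|.\tag{14}$$

This is trivial if $i\equiv1$. Otherwise, assign to each index $i'$ in the product $Q_i$ the nearest index $i''\equiv1$ in the direction of $i$. The assignment is injective. As $i''$ lies between $i$ and $i'$, we have $|\mu_i-\mu_{i''}|\le|\mu_i-\mu_{i'}|$. The unassigned factors of $Q(\mu_i)$ have modulus at most one, and (14) follows.

Let $\varphi=(Q/Q(0))^2\chi_\beta$. Its degree is at most $n=2m+\lceil2\beta/\sqrt\nu\rceil$, and $|\varphi|\le1/4$ on $[\nu,\nu+\beta^2]$. Therefore

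$$u=\bigl(I-\varphi(H)\bigr)H^{-1}b+\sum_i\frac{\varphi(\mu_i)}{\mu_i}\langle b,\psi_i\rangle\psi_i$$

has relative energy error at most $1/4$. The first term is a polynomial in $H$ applied to $b$. For $i\equiv l$, the $i$-th term of the sum equals

$$c_i\,\langle x_l,Q_i(H)b\rangle\,Q_i(H)x_l,\qquad c_i=\frac{\varphi(\mu_i)}{\mu_iQ_i(\mu_i)^2}.$$

If $Q_i(\mu_i)=0$, then $\varphi(\mu_i)=0$ by (14), and we set $c_i=0$. In all cases (14) gives $|c_i|\le\nu^{-Cn}$. Expanding in monomials, we obtain

$$u=\sum_{k=0}^nH^k\Bigl(c_k'\,b+\sum_{l=1}^r\sum_{k'=0}^nc_{lkk'}\langle x_l,H^{k'}b\rangle\,x_l\Bigr),$$

with all coefficients bounded by $\nu^{-Cn}$.

A first pass generates $H^{k'}b$ and records the inner products. A second pass evaluates the outer sum by Horner's rule. This takes at most $4n$ calls and six working vectors. Since $\|H\|\le2$ and $\|x_l\|\le\sqrt m$, the total error is at most $\delta(r/\nu)^{Cn}\|b\|$. Hence $\log(1/\delta)\le Cn\log(r/\nu)$ suffices. ∎

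### 5.3 Accuracy matching

Each of these methods uses a single tolerance. In the worst case, no other strategy improves on the better of the two by more than a power of $\ell$.

**Theorem 5.3.** *Let $\alpha>0$ and $\theta=\min\{1,2/(1+\alpha)\}$. For $0<\nu\le1/e$ and $s\ge12$ with $\varkappa=s^{-\alpha}\nu^{-1/2}\ge1$,*

$$c\,\ell^{-6}\varkappa^\theta\le\sup_{S\in\mathcal S_\alpha}W(S,\nu,s)\le C\,\ell\,\varkappa^\theta.$$

*The lower bound holds for a single operator that depends only on $\alpha$ and $s$.*

*Proof.* For the upper bound let $r=\lfloor s/2\rfloor$. If $\alpha\le1$, apply Proposition 5.1 with $\beta=r^{-\alpha}$. If $\alpha>1$, apply Proposition 5.2 with

$$m=\lceil\varkappa^{1/(1+\alpha)}\rceil,\qquad\beta=\max\{(rm)^{-\alpha},\sqrt\nu\}.$$

Here $\beta/\sqrt\nu\le Cm$, and $\log r\le C\ell$ because $\varkappa\ge1$.

For the lower bound, let $S$ have the singular values $(4sj)^{-\alpha}$, $j\ge1$, each with multiplicity $4s$. Then $S\in\mathcal S_\alpha$. Take $a=2+1/\alpha$ and the corresponding $N$. Since $W\ge1$, we may assume that $\nu$ is small and that $\varkappa^\theta\ge C_1N^2$ for a large constant $C_1$.

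As nodes we take all singular values that are at least $\sqrt\nu/(2N)$. For small $\nu$ they are at least $\nu$, and their distances are at least $\alpha\nu^{1+1/\alpha}\ge\nu^a$. Put

$$n_k=\frac{\rho_k^{-1/\alpha}}{4s},\qquad\text{so that}\qquad2^k=\varkappa(4n_k)^{-\alpha}.$$

Let $J$ be the largest index with $n_J\ge(1+4\alpha)N$. It exists because $4n_0=\varkappa^{1/\alpha}\ge\varkappa^{\theta/2}\ge\sqrt{C_1}N$. We have $\rho_J\le1$ and $2^J\ge c\varkappa N^{-\alpha}$.

Every cell of $I_k$ contains an interval of length $\rho_k/(2N)$ above $\sqrt\nu/(2N)$. The map $\sigma\mapsto\sigma^{-1/\alpha}/(4s)$ sends it to an interval of length at least $n_k/(2\alpha N)$, whose integers correspond to nodes. Assumption 4.3 thus holds with $m_k=n_k/(4\alpha N)$.

For every $n\ge1$,

$$\max\{n^2,\varkappa n^{1-\alpha}\}\ge\varkappa^\theta.\tag{15}$$

This is immediate for $\alpha\le1$. For $\alpha>1$ it follows by comparing $n$ with $\varkappa^{1/(1+\alpha)}$.

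With $n=n_k$, (15) gives $\max\{m_k^2,2^kNm_k\}\ge c\varkappa^\theta/N^2$. With $n=N$, and since $N^2<\varkappa^\theta$, it gives $2^J\ge c\varkappa^\theta/N$. Now (13) and $N\le C\ell^2$ prove the claim. ∎

With exact solves, cg terminates after $K$ steps if $H$ has $K$ distinct eigenvalues. With variable solves this number is squared.

**Theorem 5.4.** *Let $K\ge1$, $s\ge12$ and $0<\nu\le1/e$. Let $S$ range over the operators with $\|S\|\le1$ for which the spectrum of $S^*S$ has at most $K$ points. Then, with absolute constants,*

$$c\,\ell^{-8}\min\{K^2,\nu^{-1/2}\}\le\sup_SW(S,\nu,s)\le C\,\ell\min\{K^2,\nu^{-1/2}\}.$$

*Proof.* Proposition 5.1 with $r=0$ and $\beta=1$ gives the bound $C\ell\nu^{-1/2}$. Next, let $\varphi(\mu)=\prod(1-\mu/\mu')$, where $\mu'$ runs over the distinct eigenvalues of $H$. Then $u_*=f(H)b$ for $f(\mu)=(1-\varphi(\mu))/\mu$. This polynomial has degree below $K$ and coefficients bounded by $\nu^{-CK}$. Horner's rule with $\log(1/\delta)=CK\ell$ gives the bound $C\ell K^2$.

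For the lower bound take $a=1$ and the largest $J$ with $\rho_J\le1$. Put

$$K'=\min\{K,\nu^{-1/4}\},\qquad m=\Bigl\lfloor\frac{K'}{(J+1)N}\Bigr\rfloor .$$

If $m=0$, the claim follows from $W\ge1$. Otherwise divide each cell into $m$ equal parts and take their right endpoints as nodes. There are at most $K$ nodes, and their values and distances are at least $\sqrt\nu/(Nm)\ge\nu$. Let $S$ be the diagonal matrix with these entries, each repeated $4s$ times. Then (13) gives

$$W\ge c\ell^{-2}\min\{\nu^{-1/2},m^2\}\ge c\ell^{-8}K'^2.\qquad∎$$

## 6 Application to optimization with elliptic PDEs

The multiplicities required in Theorem 4.5 occur in a standard model problem. Let $\Omega=(0,1)^3$ and $U=G=L_2(\Omega)$, and let $S$ be the inverse of the Dirichlet Laplacian. Its singular values are $1/(\pi^2n)$. The multiplicity is the number of representations $n=k_1^2+k_2^2+k_3^2$ in positive integers.

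We use the following consequence of Gauss's three squares formula and Siegel's class number bound [8, 18]. There is a $c>0$ such that every positive $n\equiv3\pmod8$ has at least $cn^{1/3}$ representations as a sum of three integer squares. All three squares are then odd, hence nonzero.

**Corollary 6.1.** *For this operator, all $s\ge1$ and $0<\nu\le1/e$,*

$$W(S,\nu,s)\ge c\,s^{-3}\ell^{-4}\nu^{-1/2}.$$

*In contrast, cg with a fixed surrogate of accuracy $\nu/32$, charged at the same rate, achieves (1) with work at most $C\ell\nu^{-3/10}$.*

*Proof.* We may assume that $\nu$ is small. Take $a=2$. As nodes, use the values $1/(\pi^2n)\ge\sqrt\nu/(2N)$ with $n\equiv3\pmod8$ and $n\ge Cs^3$. Their multiplicities are at least $4s$, and their distances are at least $\nu^2$.

Let $J$ be maximal with $\rho_J\le c_1/(N+s^3)$, for a small constant $c_1$. If there is no such $J$, the claim follows from $W\ge1$. The part of a cell of $I_k$ above $\sqrt\nu/(2N)$ corresponds to a range of $n$ of length at least $1/(2\pi^2N\rho_k)$. So Assumption 4.3 holds with $m_k=c/(N\rho_k)$. We obtain

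$$2^kNm_k=c\nu^{-1/2},\qquad2^J\ge\frac{c\nu^{-1/2}}{N+s^3},$$

and (13) gives the lower bound.

The number of positive lattice points of norm at most $R$ is at most $\pi R^3/6$. Hence $S\in\mathcal S_{2/3}$, and Proposition 2.1 gives the second statement. ∎

This compares the two ways of realizing a constraint preconditioner. For this particular problem, shifted solves [17] give $\nu$-robust methods, which lie outside the class of Section 3.

## 7 Conclusion and outlook

For methods with bounded storage and worst-case inner errors, no rule for the tolerances can replace a fixed surrogate, even if the exact inner residuals are used. On $\mathcal S_\alpha$ with $\alpha\le1$, the deflated Chebyshev iteration is already optimal up to logarithmic factors. For $\alpha>1$, very accurate solves pay off, but their cost is the square of the bound for the surrogate.

The lower bounds need singular values whose multiplicity exceeds the storage. We have not proved them for simple spectra, or for the particular errors of an inner cg iteration. Lemmas 4.2 and 4.4 use no multiplicities, so the missing step is a substitute for (7). It also remains open how much of the surrogate's advantage survives rounding in the outer iteration.
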